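# The largest participation entropy that a resonance count allows

Claude

*Autonomous unpublished manuscript*

## Abstract

Counting resonances is the standard way to guess how far a quantum state spreads. We ask how much spreading a given count can produce at most. A site whose energy has density at most $1/2w$ is attached to an arbitrary finite Hermitian matrix, with dressed hoppings $v_n$ and first-order resonance count $M=\sum_n v_n/w$. We prove that the mean participation entropy of the site is at most $2\operatorname{arcsinh}(\pi M/2)$, and we give the corresponding bound for every occupation moment of order $q>1/2$. No better function of $M$ exists: for box disorder and any profile of individually weak hoppings, the bounds are approached when the levels are in electrostatic equilibrium. After the substitution $M\to\pi M/2$, the optimal bounds on the entropy and on the inverse participation ratio coincide with the weak-hopping solution of the self-consistent equations of Kutlin and Vanoni. We also prove an asymptotically sharp lower bound for separated levels.

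## 1 Introduction

Many arguments about the failure of thermalization in disordered systems begin with two levels that hybridize when their coupling exceeds their detuning. Since the work of Anderson [1] and Levitov [2], the number $M$ of such resonances per site has been used to separate localized from extended phases. What one measures, however, is a participation entropy or an inverse participation ratio, and the two-level picture gives neither once resonances overlap.

Kutlin and Vanoni [3] addressed this gap by adding one site to a matrix and replacing the direct count with self-consistent equations for the size $\Omega$ and the weight $C$ of the head of a wave function. Their equations rest on an ansatz and were tested on several Rosenzweig–Porter (RP) ensembles. The statistical Jacobi approximation likewise uses the number of resonances as a proxy for the participation ratio [4].

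The closest rigorous results are of two kinds. Howland [5], by an argument related to that of Simon and Wolff [6], showed that summable dressed hoppings preserve pure point spectrum for almost every rank-one coupling. This is general but qualitative. Quantitative descriptions of eigenvectors exist for large Gaussian and Wigner-type RP matrices [7–9], including the asymptotic participation moments of the unitary model [9]. These use the randomness of the hopping.

Here we ask an extremal question: *among all matrices with a given resonance count, which one spreads the added site the most, and by how much?* The answer for the mean entropy is

$$\overline S\le 2\operatorname{arcsinh}\frac{\pi M}{2}.$$

It holds at every size and needs only a bounded density for the energy of the added site. It says that $M$ resonances support at most $e^{\overline S}\le\pi^2M^2+2$ states. The bound is approached by crystalline spectra, in which the levels repel like charges proportional to their hoppings. Unexpectedly, the equations of Ref. [3], which contain no information about level positions, give exactly this extremal value in their weak-hopping form, up to a factor $\pi/2$ in $M$.

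Sec. 2 fixes the setting and solves the self-consistent equations for weak hopping. Sec. 3 states the results, and Sec. 4 applies them to RP ensembles. The proofs are in Sec. 5, and Sec. 6 lists what remains open.

## 2 Background and motivation

### 2.1 Adding a site

Let $H_N$ be any $N\times N$ Hermitian matrix, with levels $E_n$ and orthonormal eigenvectors $|n\rangle$. Whenever gaps are mentioned, the levels are numbered in increasing order. We attach a site of energy $\varepsilon$ through a nonzero vector $|v\rangle$:

$$H_{N+1}=\begin{pmatrix}H_N&|v\rangle\\ \langle v|&\varepsilon\end{pmatrix},\qquad v_n=|\langle n|v\rangle|,\qquad \sigma^2=\sum_n v_n^2 .$$

The $v_n$ are the dressed hoppings. Throughout, $\varepsilon$ has a density $\rho\le 1/2w$, and an overline denotes the average over $\varepsilon$ alone. *Box disorder* means that $\varepsilon$ is uniform on $[-w,w]$. We define

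$$M=\frac1w\sum_n v_n,\qquad a=\frac{\pi M}{2}. \tag{1}$$

For box disorder, $M$ is the mean number of direct resonances $|E_n-\varepsilon|<v_n$, provided these intervals lie inside the box. In general it is an upper bound on that mean.

Let $p_\alpha$ be the occupations of the new site by the eigenstates of $H_{N+1}$, so that $\sum_\alpha p_\alpha=1$. We treat the entropy $S=-\sum p_\alpha\ln p_\alpha$ and the moments $I_q=\sum p_\alpha^q$ together, through

$$S_\phi=\sum_{p_\alpha>0}p_\alpha\,\phi(1/p_\alpha-1).$$

We call $\phi\in C^2[0,\infty)$ *admissible* if it is concave and nondecreasing, $\phi(0)=0$, and $\phi(x)=O(x^\kappa)$ at infinity for some $\kappa<1/2$. The choice $\phi=\ln(1+x)$ gives $S$. For $q>1/2$, $q\ne1$, the choice $\phi=[(1+x)^{1-q}-1]/(1-q)$ gives $(I_q-1)/(1-q)$.

The bounds are expressed through

$$\Psi_\phi(a)=\frac1\pi\int_0^\pi\phi\Big(\frac{a^2}{\sin^2\theta}\Big)d\theta . \tag{2}$$

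Since $\frac1\pi\int_0^\pi d\theta/(a^2+\sin^2\theta)=1/(a\sqrt{1+a^2})$, we have $\Psi_\phi=a/\sqrt{1+a^2}$ for $q=2$. Differentiating (2) in $a$ and using the same integral gives $\Psi_\phi=2\operatorname{arcsinh}a$ for the entropy.

### 2.2 The self-consistent count

In Ref. [3], level $n$ is resonant when $v_n^2/\omega_n^2>t^2$, where $\omega_n$ is its detuning and $t^2=C/\Omega$. We use the analytical version of that theory, in which $\omega_n$ is uniform on $[-w,w]$. We read its tail average as a conditional mean, as the numerical scheme of Ref. [3] does. With $u_n=v_n/w$, the equations are

$$\Omega=1+\Big\langle\sum_n\min(1,u_n/t)\Big\rangle,\qquad C=1-\Big\langle\sum_nu_n(t-u_n)_+\Big\rangle,\qquad t^2=\frac C\Omega . \tag{3}$$

The brackets denote an ensemble average, if there is one. Eliminating $\Omega$ and $C$ gives

$$t^2+\Big\langle\sum_n h_t(u_n)\Big\rangle=1,\qquad h_t(u)=t^2-(t-u)_+^2 . \tag{4}$$

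The left side is continuous and strictly increasing in $t$, so there is a unique solution $t\in(0,1]$. The resulting entropy $S_{\rm sc}$ is recalled in App. A.

When $\langle\sum u_n^2\rangle\to0$ at fixed mean count $M$, Eq. (3) becomes $\Omega=1+M/t$ and $C=1-Mt$. Then $t=\sqrt{1+M^2}-M$, and this *weak-hopping solution* satisfies

$$\ln\frac{\Omega_*(M)}{C_*(M)}=2\operatorname{arcsinh}M,\qquad \frac1{\Omega_*(M)}=1-\frac{M}{\sqrt{1+M^2}} . \tag{5}$$

No formula in the hoppings alone can approximate $\overline S$ for all matrices. If all $E_n$ coincide, only two occupations are nonzero, and $S\le\ln2$ however large $M$ is. What the hoppings can determine is a ceiling.

## 3 Optimal bounds from resonance counting

**Theorem 1 (ceiling).** *For every $H_N$, every $|v\rangle$, every density $\rho\le1/2w$ and every admissible $\phi$,*

$$\overline{S_\phi}\le\Psi_\phi(a). \tag{6}$$

*In particular,*

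$$\overline S\le2\operatorname{arcsinh}a=\ln\frac{\Omega_*(a)}{C_*(a)},\qquad \overline{I_2}\ge1-\frac a{\sqrt{1+a^2}}=\frac1{\Omega_*(a)} . \tag{7}$$

Thus $\Omega_*$ bounds the participation number $1/\overline{I_2}$, and the inverse threshold $\Omega_*/C_*$ bounds $e^{\overline S}$.

To describe how closely the ceiling can be approached, define the edge correction

$$R_\phi=\eta\,[\Psi_\phi(a/\eta)+\phi'(0)],\qquad \eta=3\sigma/w .$$

At fixed $a$, it tends to zero when $\max_n v_n/w\to0$, because $\sigma^2\le wM\max_nv_n$ and $\Psi_\phi(y)=o(y)$ at infinity. For the entropy we write $R$. Since $a/\eta\le\pi\sqrt N/6$, we have $R\le\eta(\ln N+3)$ for every $a$.

**Theorem 2 (extremal spectra).**

*(a) Take box disorder and any hoppings $v_n$. If the levels $E_n\in[-w,w]$ maximize*

$$\prod_{k<n}\Big|\sin\frac{\pi(E_n-E_k)}{2w}\Big|^{v_kv_n},$$

*then $\overline{S_\phi}\ge\Psi_\phi(a)-R_\phi$ for all admissible $\phi$ simultaneously. Hence (6) cannot be improved at any value of $M$.*

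*(b) Take box disorder and any fixed hoppings. If the levels are independent and uniform on $[-w,w]$, then*

$$\langle\overline S\rangle\ge2\operatorname{arcsinh}a-(\ln\pi-\gamma_E)-R,$$

*where $\gamma_E$ is Euler's constant and $\ln\pi-\gamma_E<0.57$.*

*(c) Take any $\rho\le 1/2w$, equal hoppings and any levels. Put $\delta=2w/N$ and $\chi=\frac1N\sum_{n<N}\big(1-\frac{E_{n+1}-E_n}{\delta}\big)_+$. Then*

$$\overline S\le2\operatorname{arcsinh}a-2\Big(\frac{a^2\chi}{1+a^2}\Big)^2 .$$

By (a), the maximum over level positions depends on the hoppings only through their sum, up to $R_\phi$. For equal hoppings the extremal spectrum is the picket fence of Bixon and Jortner [10], and (c) shows that any positive fraction of appreciably shorter gaps costs entropy. By (b), uncorrelated levels lose at most $0.57+R$.

A lower bound needs information about the levels, and a minimal spacing is enough. It is simplest for the integrated quantity $J_\phi=\int_{\mathbb R}S_\phi\,d\varepsilon$.

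**Theorem 3 (floor).** *Let $\phi$ be admissible. At fixed hoppings, $J_\phi$ is a nondecreasing function of every gap $E_{n+1}-E_n$. If all gaps are at least $\delta>0$, then*

$$J_\phi\ge\delta\sum_n\Psi_\phi(\pi v_n/\delta). \tag{8}$$

*If all gaps equal $\delta$, and $v_n/\delta$ is monotone in $n$ with values in a fixed finite set, the two sides differ by $O(\delta\ln N)$.*

For box disorder and a picket fence in $[-w,w]$ with spacing $\delta=2w/N$, Theorems 1 and 3 and Lemma 3 below give

$$\frac1N\sum_n2\operatorname{arcsinh}\frac{\pi v_n}\delta-R\ \le\ \overline S\ \le\ 2\operatorname{arcsinh}\Big(\frac1N\sum_n\frac{\pi v_n}\delta\Big).$$

The floor and the ceiling are the same function, with the average taken outside or inside.

With heavy-tailed hopping, a few terms can dominate $M$. The full equations (3) discount such terms, and they still give a ceiling, at the price of an additive constant that we have not optimized.

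**Theorem 4 (full self-consistent equations).** *Let $(H_N,|v\rangle)$ have any distribution, independent of a box-distributed $\varepsilon$, and let $\Omega,C$ solve (3). Then $1/2<C\le1$ and*

$$\langle\overline S\rangle\le\ln(\Omega/C)+4.6\le S_{\rm sc}+5.4 .$$

## 4 Consequences for Rosenzweig–Porter models

Let $H=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_N)+V$. Here the $\varepsilon_i$ are independent with densities at most $1/2w$, and $V$ is Hermitian and independent of them. In the mean eigenstate entropy

$$S(N)=-\frac1N\Big\langle\sum_{\alpha,i}|\psi_\alpha(i)|^2\ln|\psi_\alpha(i)|^2\Big\rangle$$

we sum over $\alpha$ first and regard site $i$ as the added one. Let $M_i$ be its count (1), and put $\mathcal M=\langle\sum_iM_i\rangle/N$. The entry $V_{ii}$ only shifts the density of $\varepsilon_i$. Theorem 1 and the concavity of $\operatorname{arcsinh}$ on $[0,\infty)$ give

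$$S(N)\le2\operatorname{arcsinh}\frac{\pi\mathcal M}2\le2\operatorname{arcsinh}\frac{\pi\langle\sqrt{\operatorname{Tr}V^2}\rangle}{2w}. \tag{9}$$

The last step is Cauchy–Schwarz, first over $n$ and then over $i$. The final bound contains neither the size nor the structure of $V$.

### 4.1 The Gaussian model

For real Gaussian hopping of variance $N^{-\gamma}$ [11], the dressed amplitudes are Gaussian with the same variance. Hence, at every size,

$$S(N)\le2\operatorname{arcsinh}\Big(\sqrt{\frac\pi2}\,\frac{(N-1)N^{-\gamma/2}}{w}\Big). \tag{10}$$

For $1<\gamma<2$, the ansatz of Bogomolny and Sieber [12], as evaluated in Ref. [3], predicts $S(N)\simeq\ln(\pi^2N^{2-\gamma}/w^2)+\gamma_E+\ln2-2$. Asymptotically, (10) lies only $2-\gamma_E-\ln\pi\approx0.28$ above this prediction.

For $\gamma>2$, the bound is tight enough to detect an error of the self-consistent ansatz. There $\mathcal M\to0$ and $S(N)\le\pi\mathcal M$, whereas $S_{\rm sc}\sim(1+\pi^2/4)\mathcal M$ (App. A). The ansatz therefore overshoots by at least ten percent at large sizes.

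### 4.2 The log-normal and Bernoulli models

The sites of these ensembles are statistically equivalent, so Theorem 4 gives $S(N)\le S_{\rm sc}(N)+5.4$. No knowledge of the dressed hopping distribution is needed for this conclusion. In particular, the analytical version of the self-consistent theory cannot underestimate the support set dimension $S(N)/\ln N$ by more than $5.4/\ln N$.

## 5 Microscopic derivation of the bounds

### 5.1 Averaging the secular equation

Set

$$\Sigma(E)=\sum_n\frac{v_n^2}{E-E_n},\qquad \Phi(E)=E-\Sigma(E),\qquad F(E)=\sum_n\frac{v_n^2}{(E-E_n)^2},$$

so that $\Phi'=1+F$. The Green function at the new site is $1/(\Phi-\varepsilon)$. For all but finitely many $\varepsilon$, the roots of $\Phi=\varepsilon$ avoid the spectrum of $H_N$ and are therefore simple eigenvalues of $H_{N+1}$. The nonzero occupations are then the values of $1/\Phi'$ at these roots. From now on we discard levels with $v_n=0$.

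The poles of $\Phi$ divide the line into intervals, each of which is mapped increasingly onto $\mathbb R$. Substituting $\varepsilon=\Phi(E)$ on each interval gives the spectral averaging formulas (cf. [6])

$$\overline{S_\phi}=\int W(E)\,\phi(F(E))\,dE,\qquad J_\phi=\int\phi(F(E))\,dE,\qquad W=\rho\circ\Phi . \tag{11}$$

The same substitution applied to $\sum_\alpha p_\alpha=1$ shows that $W$ is a probability density. Clearly $W\le1/2w$.

We also use Boole's identity [13], valid for any sum of simple real poles with positive residues:

$$\big|\{E:|\Sigma(E)|>r\}\big|=2\sigma^2/r\qquad(r>0). \tag{12}$$

### 5.2 Levels on a circle

Take distinct points $x_n$ on $\mathbb R/\pi\mathbb Z$ and charges $a_n>0$ with sum $a$. Define

$$K(x)=\sum_n\frac{a_n^2}{\sin^2(x-x_n)},\qquad g(x)=\sum_na_n\cot(x-x_n),\qquad Y=a^2+g^2 .$$

Write $\mathbb E$ for the uniform average over $x$.

**Lemma 1.** *For all positions $x_n$, the variable $Y$ has the law of $a^2/\sin^2\theta$ with $\theta$ uniform, and $\mathbb E[K\mid g]=Y$. If*

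$$\sum_{k\ne n}a_k\cot(x_n-x_k)=0\quad\text{for all }n, \tag{13}$$

*then $K=Y$ identically.*

In other words, any arrangement of levels gives the picket-fence distribution plus noise of conditional mean zero.

*Proof.* Fix a real $s$. On each arc between consecutive poles, $g$ decreases from $+\infty$ to $-\infty$, so $g=s$ has one root $y_j$ there. There are no nonreal roots, because $\operatorname{Im}g(z)$ and $\operatorname{Im}z$ have opposite signs. Also, $g\to\mp ia$ as $\operatorname{Im}z\to\pm\infty$.

If a $\pi$-periodic meromorphic function has limits $f_\pm$ as $\operatorname{Im}z\to\pm\infty$, its residues in one period sum to $(f_--f_+)/2i$. Applied to $1/(s-g)$, this gives

$$\sum_j\frac1{|g'(y_j)|}=\frac a{a^2+s^2}. \tag{14}$$

The function $1/[(s-g(z))\sin^2(z-x_n)]$ has both limits zero. Besides the $y_j$, its only pole is $x_n$, with residue $-1/a_n$. Hence

$$\sum_j\frac1{|g'(y_j)|\sin^2(y_j-x_n)}=\frac1{a_n}.$$

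Multiplying by $a_n^2$ and summing over $n$, we obtain

$$\sum_j\frac{K(y_j)}{|g'(y_j)|}=a. \tag{15}$$

By (14), $g$ is Cauchy distributed with scale $a$, which is the law of $a\cot\theta$. Given $g=s$, the point $x$ equals $y_j$ with probability proportional to $1/|g'(y_j)|$. The conditional mean of $K$ is therefore the ratio of (15) to (14), namely $a^2+s^2$.

In $Y-K$ the double poles cancel, and the residue at $x_n$ is $2a_n$ times the sum in (13). Under (13), $Y-K$ is thus entire and periodic, and it vanishes as $\operatorname{Im}z\to\pm\infty$. It is zero by Liouville's theorem. ∎

The case $s=0$ implies $\min K\le a^2$. For equal charges this is the circular polarization inequality of Ambrus, Ball and Erdélyi [14], extended to other potentials in Ref. [15]. Residue identities have also been used for polarization in higher dimensions [16]. Here we need the identity for every $s$.

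### 5.3 Folding the spectrum

**Lemma 2.** *Let $W\le1/L$ be any probability density on $\mathbb R$. Let $\phi$ be continuous, concave and nondecreasing, with $\phi(0)=0$. Then*

$$\int W\phi(F)\,dE\le\Psi_\phi\Big(\frac\pi L\sum_nv_n\Big). \tag{16}$$

*Moreover, $|\{F\ge s^2\}|\le\pi\sum_nv_n/s$ for every $s>0$.*

*Proof.* The map $T(E)=\pi\int_{-\infty}^EW$ sends $W\,dE$ to the uniform law on $[0,\pi]$, and its Lipschitz constant is at most $\pi/L$. Put $x_n=T(E_n)$ and $a_n=\pi v_n/L$. Then $|\sin(T(E)-x_n)|\le\pi|E-E_n|/L$, so $F(E)\le K(T(E))$. Consequently

$$\int W\phi(F)\,dE\le\mathbb E\,\phi(K). \tag{17}$$

If some $x_n$ coincide modulo $\pi$, merge them and add their charges, which only increases $K$. Conditional Jensen and Lemma 1 now give $\mathbb E\phi(K)\le\mathbb E\phi(Y)=\Psi_\phi(\sum a_n)$.

For the last claim, let $L=|\{F\ge s^2\}|$, take $W$ uniform on this set, and choose $\phi(x)=\min(x,s^2)$. The left side of (16) equals $s^2$. The right side is smaller than $s^2$ unless $\pi\sum v_n/L\ge s$. ∎

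*Proof of Theorem 1.* Combine (11) with (16) at $L=2w$. The equalities in (7) are those of (5). ∎

### 5.4 Reaching the ceiling

**Lemma 3.** *For box disorder, levels in $[-w,w]$ and admissible $\phi$, we have $\overline{S_\phi}\ge J_\phi/2w-R_\phi$.*

*Proof.* By (11), $J_\phi-2w\overline{S_\phi}$ is the integral of $\phi(F)$ over $\{|\Phi|>w\}$. This set is covered by $\{|E|>w+\sigma\}$ and

$$B=\{w-\sigma<|E|\le w+\sigma\}\cup\{|\Sigma|>\sigma\}.$$

On the first set, $\phi(F)\le\phi'(0)\sigma^2/(|E|-w)^2$, which integrates to $2\sigma\phi'(0)$. By (12), $|B|\le6\sigma$. Enlarging $B$ to measure $6\sigma$ and applying (16) gives $\int_B\phi(F)\le6\sigma\Psi_\phi(a/\eta)$. The two contributions sum to at most $2wR_\phi$. ∎

*Proof of Theorem 2(a).* Put $x_n=\pi E_n/2w$ and $a_n=\pi v_n/2w$. The partial fraction expansion of $1/\sin^2$ gives $\sum_{j\in\mathbb Z}F(E+2wj)=K(\pi E/2w)$. An admissible $\phi$ is subadditive, so

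$$\frac{J_\phi}{2w}=\frac1{2w}\int_{-w}^w\sum_j\phi(F(E+2wj))\,dE\ge\mathbb E\,\phi(K). \tag{18}$$

At a maximizer, the $x_n$ are distinct modulo $\pi$, and stationarity is exactly (13). Thus $\mathbb E\phi(K)=\Psi_\phi(a)$, and Lemma 3 completes the proof. ∎

*Proof of Theorem 2(b).* Eq. (18) holds for all positions. At fixed $x$, the angles $x-x_n$ are now independent and uniform. Craig's formula [17] states that

$$\frac1\pi\int_0^\pi e^{-u^2/\sin^2\theta}d\theta=\operatorname{erfc}u\qquad(u\ge0).$$

Log-concavity of $\operatorname{erfc}$ gives $\operatorname{erfc}u\le e^{-2u/\sqrt\pi}$. Therefore

$$\langle e^{-sK(x)}\rangle=\prod_n\operatorname{erfc}(a_n\sqrt s)\le e^{-2a\sqrt{s/\pi}} .$$

Insert this in $\ln(1+K)=\int_0^\infty(1-e^{-sK})e^{-s}\,ds/s$, and use the same representation in (2). With $u=a\sqrt s$ and $e^{-s}\le1$, we find

$$2\operatorname{arcsinh}a-\langle\mathbb E\ln(1+K)\rangle\le2\int_0^\infty\big(e^{-2u/\sqrt\pi}-\operatorname{erfc}u\big)\frac{du}u .$$

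The two terms in the integrand are the tail probabilities of an exponential variable and a half-normal variable. The integral is the difference of their mean logarithms, which are $\ln(\sqrt\pi/2)-\gamma_E$ and $-\ln2-\gamma_E/2$. The right side thus equals $\ln\pi-\gamma_E$. Now apply (18) and Lemma 3. ∎

*Proof of Theorem 2(c).* Use the folded points $x_n=T(E_n)$ of Lemma 2, with $L=2w$. The Lipschitz bound on $T$ gives

$$\chi\le\chi':=\frac1\pi\sum_{n<N}\Big(\frac\pi N-(x_{n+1}-x_n)\Big)_+ .$$

Suppose first that the points are distinct modulo $\pi$. Equal charges give $K=(a/N)|g'|$, so

$$\int_{x_n}^{x_{n+1}}\frac KY\,dx=\frac aN\int_{\mathbb R}\frac{dg}{a^2+g^2}=\frac\pi N .$$

Hence $\chi'\le\mathbb E(K/Y-1)_+$.

By Lemma 1, $Z=(1+K)/(1+Y)$ has mean one. Since $Y\ge a^2$, we have $\mathbb E(Z-1)_+\ge a^2\chi'/(1+a^2)$. Pinsker's inequality now yields

$$2\operatorname{arcsinh}a-\mathbb E\ln(1+K)=-\mathbb E\ln Z\ge2\big[\mathbb E(Z-1)_+\big]^2\ge2\Big(\frac{a^2\chi'}{1+a^2}\Big)^2 .$$

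The inequality between the outer terms extends to coinciding points by approximation and Fatou's lemma. Eq. (17) finishes the proof. ∎

### 5.5 The effect of level repulsion

The monotonicity in Theorem 3 is a one-dimensional analogue of the entropic Kneser–Poulsen inequalities [18,19]. Our kernel is not integrable, so we prove it directly.

*Proof of Theorem 3.* An admissible $\phi$ satisfies $\phi(x)=\int_0^\infty\min(x,\lambda)\,|\phi''(\lambda)|\,d\lambda$. It therefore suffices to prove monotonicity for $J=\int\min(F,\lambda)\,dE$.

Widen one gap by translating all levels to its right by $s\ge0$. Write $F=F_L+F_R$ for the fixed and moving parts. On $\{F\le\lambda\}$ we have $|E-E_n|\ge v_n/\sqrt\lambda$ for all $n$. Hence $\partial_sF=-F_R'$ is bounded there and is $O(|E|^{-3})$ at infinity, locally uniformly in $s$. The set $\{F=\lambda\}$ is finite. We may thus differentiate under the integral:

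$$\frac{dJ}{ds}=-\int_{F<\lambda}F_R'\,dE=\sum_{[l,r]}\big(F_R(r)-F_R(l)\big),$$

where the sum runs over the components of $\{F\ge\lambda\}$.

Since $F(l)=F(r)=\lambda$, each term also equals $F_L(l)-F_L(r)$. If all moving levels lie at or to the right of the midpoint $(l+r)/2$, then $F_R(r)\ge F_R(l)$. Otherwise all fixed levels lie to its left, and $F_L(l)\ge F_L(r)$. In both cases the term is nonnegative.

To prove (8), we may now shrink the gaps until $E_n=n\delta$. Let

$$k_n(E)=\frac1{(E-n\delta)^2},\qquad K_0(E)=\sum_{n\in\mathbb Z}k_n(E)=\frac{(\pi/\delta)^2}{\sin^2(\pi E/\delta)} .$$

The weights $k_n/K_0$ with $1\le n\le N$ sum to at most one. Concavity and $\phi(0)=0$ give

$$\phi(F)\ge\sum_{n=1}^N\frac{k_n}{K_0}\,\phi(v_n^2K_0).$$

Since $K_0$ has period $\delta$, summing over periods shows that the $n$th term integrates to $\int_0^\delta\phi(v_n^2K_0)\,dE=\delta\Psi_\phi(\pi v_n/\delta)$. This proves (8).

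For the last claim, subadditivity lets us treat each block of equal hoppings separately. Take a block with hopping $v$ and levels $\delta,\dots,m\delta$. On $[\delta/2,(m+\frac12)\delta]$ we have $F\le v^2K_0$, which contributes at most $m\delta\Psi_\phi(\pi v/\delta)$. The rest of the line contributes at most $2\phi'(0)(v^2/\delta)\sum_{j\le m}(j-\frac12)^{-1}=O(\delta\ln N)$. The number of blocks is bounded. ∎

### 5.6 Strong hoppings

*Proof of Theorem 4.* Eq. (3) gives

$$0\le1-C\le\Big\langle\sum_{u_n<t}tu_n\Big\rangle\le t^2(\Omega-1)=C-t^2,$$

so $1/2<C\le1$.

Fix $H_N$ and $|v\rangle$. Call a level weak if $u_n<t$ and strong otherwise, and let $k$ be the number of strong levels. Let $\Sigma_{\rm w}$ and $F_{\rm w}$ be the sums over weak levels, and put $\Phi_{\rm s}=\Phi+\Sigma_{\rm w}$. Then $1+F=\Phi_{\rm s}'+F_{\rm w}$.

Let $\lambda\ge1$. If $|\Phi|\le w$ and $1+F>2\lambda^2/t^2$, at least one of the following events occurs. We bound their probabilities under $W\le1/2w$.

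1. $F_{\rm w}>\lambda^2/t^2$. By Lemma 2, the probability is at most $\frac\pi{2\lambda}\sum_{\rm weak}tu_n$.
2. $|\Sigma_{\rm w}|>\lambda w$. By (12), the probability is at most $\frac1\lambda\sum_{\rm weak}u_n^2$.
3. $|\Phi_{\rm s}|\le2\lambda w$ and $\Phi_{\rm s}'>\lambda^2/t^2$. On each of the at most $k+1$ monotone branches of $\Phi_{\rm s}$, this set has measure at most $4wt^2/\lambda$. The probability is at most $2(k+1)t^2/\lambda$.

For weak levels $u_n^2\le tu_n\le h_t(u_n)$, and for strong levels $h_t(u_n)=t^2$. With $c=1+\pi/2$, the three probabilities therefore sum to at most $(c/\lambda)\big(t^2+\sum_nh_t(u_n)\big)$. By (4), the ensemble average of this expression is $c/\lambda$.

Thus $\Lambda=t\sqrt{(1+F)/2}$ exceeds $\lambda$ with probability at most $c/\lambda$, and the mean of $\ln\Lambda$ is at most $1+\ln c$. By (11),

$$\langle\overline S\rangle\le\ln(2/t^2)+2+2\ln c<\ln(\Omega/C)+4.6 .$$

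The comparison with $S_{\rm sc}$ follows from (A.2). ∎

Table 1 collects the entropy bounds.

| Spectrum | Statement | Theorem |
|---|---|---|
| Arbitrary | $\overline S\le2\operatorname{arcsinh}a$ | 1 |
| Electrostatic equilibrium | Ceiling reached up to $R$ | 2(a) |
| Independent, uniform | Mean within $0.57+R$ of the ceiling | 2(b) |
| In $[-w,w]$, gaps at least $\delta$ | $\overline S\ge\frac\delta w\sum_n\operatorname{arcsinh}(\pi v_n/\delta)-R$ | 3, with Lemma 3 |
| Arbitrary ensemble | $\langle\overline S\rangle\le S_{\rm sc}+5.4$ | 4 |

*Table 1: Entropy of the added site for box disorder, with $a=\pi M/2$.*

## 6 Conclusion

The first-order count of dressed resonances does not determine the entropy of an added site, but it determines exactly how large that entropy can be. One family of spectra is asymptotically extremal for the entropy and for all moments with $q>1/2$. The weak-hopping equations of Kutlin and Vanoni, with $M$ rescaled by $\pi/2$, give the extremal entropy and participation number.

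The optimality proved here concerns the addition of a site to an arbitrary matrix. When every site carries independent disorder, the levels cannot be placed at will, and we do not claim that (9) is optimal. It would be interesting to know which hopping matrix of given $\operatorname{Tr}V^2$ delocalizes such a system the most. The best constant in Theorem 4 is also open.

## A Entropy of the head-and-tail ansatz

The entropy predicted in Ref. [3] is

$$S_{\rm sc}=C\,[\mathsf H(\Omega/2)-\mathsf H(1/2)]-C\ln C+S_{\rm tail}. \tag{A.1}$$

Here $\mathsf H$ is the harmonic number. The term $S_{\rm tail}$ is the mean of $-\sum y_n\ln y_n$, where the sum runs over those $y_n=v_n^2/\omega_n^2$ that lie below $C/\Omega$.

These $y_n$ have mean total weight $1-C$, so $S_{\rm tail}\ge(1-C)\ln(\Omega/C)$. Using $\mathsf H(x)>\ln x+\gamma_E$ and $\mathsf H(1/2)=2-2\ln2$, we obtain

$$S_{\rm sc}\ge\ln(\Omega/C)-C(2-\ln2-\gamma_E)\ge\ln(\Omega/C)-0.73 . \tag{A.2}$$

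In the Gaussian model with $\gamma>2$, Eq. (3) gives $t\to1$ and $\Omega-1\sim1-C\sim\mathcal M$. Since $\mathsf H'(1/2)=\pi^2/2-4$, the first two terms of (A.1) are asymptotic to $(\pi^2/4-2)\mathcal M$ and $\mathcal M$. The third is asymptotic to $\mathcal M\int_1^\infty2y^{-2}\ln y\,dy=2\mathcal M$. Their sum is $(1+\pi^2/4)\mathcal M$, as used in Sec. 4.1.
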